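# A Short Uniform Proof of Generalized Conditional Syntax Splitting for Reasoning from Conditional Belief Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Syntax splitting postulates say when a query to a conditional belief base can be answered from one of its parts. Spiegel, Haldimann, Heyninck, Kern-Isberner and Beierle showed that, on strongly consistent propositional belief bases, five kinds of inference satisfy generalized conditional syntax splitting: lexicographic inference, System W, inference with a c-representation chosen by an impact preserving strategy, c-core closure, and c-inference. Their proof treats lexicographic inference, System W and c-representations by separate arguments. In this article, we give one short argument for all five. Each of the operators is skeptical inference over a set of impact vectors, and for such operators relevance and independence both follow by cancelling a constant from an inequality. It remains to check that the set of vectors restricts correctly to a subbase. We also reprove that System Z satisfies the relevance postulate but not the independence postulate, and we give a new example separating generalized from ordinary conditional syntax splitting.

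## 1 Introduction

Information on one topic should not disturb reasoning about an unrelated topic. Parikh (1999) made this precise for belief revision through syntax splitting. Kern-Isberner, Beierle and Brewka (2020) formulated it for inference from conditional belief bases as two postulates, relevance and independence. Heyninck et al. (2023) allowed the two parts of a belief base to share atoms, subject to a safety condition, which led to the postulate (CSynSplit). Spiegel et al. (2025, 2026) weakened the safety condition so that the parts may also share falsifiable conditionals. The main theorem of Spiegel et al. (2026) states that five kinds of inference satisfy the resulting postulate (CSynSplit$^g$).

Their proof has three branches. After three propositions on tolerance, lexicographic inference and System W each receive three lemmas on their order of worlds, followed by four implications, two for each postulate. For System W, this continues the method of Haldimann and Beierle (2022). The branch for c-representations develops decompositions of solution vectors and conditional independence of ranking functions, and it obtains two steps by adapting proofs of Beierle et al. (2024).

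We replace these branches by a single criterion. The main contributions of this article are:

- A criterion that yields relevance and independence together, in both directions, from one equation.
- A description of System W by a product set of impact vectors, which makes the criterion applicable although System W is based on a partial order.
- Short verifications of the criterion for all five operators, using no earlier result on splittings.
- A new operator that satisfies (CSynSplit) but not (CSynSplit$^g$).

Several ingredients are known. That sums of impacts separate along a splitting is the basic idea of the results on c-representations by Kern-Isberner, Beierle and Brewka (2020) and Beierle et al. (2024); Kern-Isberner et al. (2026) decompose c-representations further, over hypertrees. Encoding a lexicographic order by rapidly growing weights is standard, for instance in penalty logic (Dupin de Saint-Cyr, Lang and Schiex, 1994). Heyninck, Kern-Isberner and Meyer (2022) relate lexicographic inference to c-representations. Our description of System W refines an idea of Komo and Beierle (2020, Proposition 2), who fit impacts to a given world to show that System W extends c-inference. It also resembles the treatment of partial priorities through their linear extensions by Brewka (1989). What we add is a choice of impact vectors that is compatible with passing to a subbase, and the resulting common proof.

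Sect. 2 fixes notation. Sect. 3 states the theorem and proves the criterion. We apply it to operators based on tolerance in Sect. 4 and to operators based on c-representations in Sect. 5. Sect. 6 separates the two postulates, and Sect. 7 concludes.

## 2 Formal Basics

Let $\Sigma$ be a finite propositional signature and $\Omega$ its set of worlds. For $\Theta\subseteq\Sigma$, the formulas over $\Theta$, including $\top$ and $\bot$, form the language $\mathcal L(\Theta)$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. A world *verifies* the conditional $(B|A)$ if it satisfies $AB$, and *falsifies* it if it satisfies $A\overline B$. A *belief base* $\Delta$ is a finite set of conditionals, and $\xi_\Delta(\omega)$ is the set of its members falsified by $\omega$.

A function $\kappa:\Omega\to\mathbb N_0$ extends to formulas by $\kappa(F)=\min_{\omega\models F}\kappa(\omega)$, with $\min\emptyset=\infty$ (Spohn, 1988). It *accepts* $(B|A)$ if $\kappa(AB)<\kappa(A\overline B)$. We write $A\mathrel{|\!\sim}_\kappa B$ if $A\equiv\bot$ or $\kappa$ accepts $(B|A)$. Equivalently,

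$$\text{for every }\omega'\models A\overline B\text{ there is }\omega\models AB\text{ with }\kappa(\omega)<\kappa(\omega').\tag{1}$$

A belief base is *strongly consistent* if some $\kappa:\Omega\to\mathbb N_0$ accepts all its members. As in Spiegel et al. (2026), **all belief bases are assumed to be strongly consistent**. Subbases inherit this property. We evaluate them over $\Sigma$, since unused atoms affect none of the constructions below.

An *inductive inference operator* maps each $\Delta$ to a relation $\mathrel{|\!\sim}_\Delta$ on formulas such that $(B|A)\in\Delta$ implies $A\mathrel{|\!\sim}_\Delta B$, and $A\mathrel{|\!\sim}_\emptyset B$ implies $A\models B$.

An *impact vector* for $\Delta$ is any map $\eta:\Delta\to\mathbb N_0$. It induces

$$\kappa_\eta(\omega)=\sum_{\delta\in\xi_\Delta(\omega)}\eta(\delta),$$

and we abbreviate $\mathrel{|\!\sim}_{\kappa_\eta}$ to $\mathrel{|\!\sim}_\eta$. For a set $H$ of impact vectors and $\Delta'\subseteq\Delta$, let $H|_{\Delta'}=\{\eta|_{\Delta'}:\eta\in H\}$.

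A set of conditionals *tolerates* $\delta$ if some world verifies $\delta$ and falsifies no member of the set. The *tolerance partition* $(\Delta^0,\dots,\Delta^k)$ is built in stages: $\Delta^j$ consists of the members of $\Delta\setminus(\Delta^0\cup\dots\cup\Delta^{j-1})$ that this set tolerates. By strong consistency, the stages exhaust $\Delta$ (Pearl, 1990; Goldszmidt and Pearl, 1996). The *level* $\ell_\Delta(\delta)$ is the index $j$ with $\delta\in\Delta^j$, and $\xi^j_\Delta(\omega)=\xi_\Delta(\omega)\cap\Delta^j$. For $\delta\in\Delta$ and $j\ge0$,

$$\ell_\Delta(\delta)\le j\iff\text{some }\omega\text{ verifies }\delta\text{ and all members of }\xi_\Delta(\omega)\text{ have level }<j.\tag{2}$$

The direction from left to right holds by construction. Conversely, given such a world, $\delta$ is either placed before stage $j$ or tolerated at stage $j$.

## 3 Generalized Conditional Syntax Splitting and Impact Vectors

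We first recall the splittings and the postulates.

**Definition 1** (splittings; Heyninck et al., 2023; Spiegel et al., 2025). Let $\Sigma$ be the disjoint union of $\Sigma_1,\Sigma_2,\Sigma_3$, any of which may be empty. For $i\in\{1,2\}$, let $\Delta_i$ consist of the members of $\Delta$ that use only atoms from $\Sigma_i\cup\Sigma_3$. These data form a *conditional syntax splitting* if $\Delta=\Delta_1\cup\Delta_2$. The splitting is

- *safe* if, for both choices of $\{i,i'\}=\{1,2\}$, every valuation of $\Sigma_i\cup\Sigma_3$ extends to a world falsifying no member of $\Delta_{i'}$;
- *generalized safe* if the same holds with $\Delta_{i'}\setminus(\Delta_1\cap\Delta_2)=\Delta\setminus\Delta_i$ in place of $\Delta_{i'}$.

Clearly, a safe splitting is generalized safe.

**Example 2** ($\Gamma$). Let $\Gamma=\{(a|\top),(b|a),(c|a),(d|a)\}$, with $\Sigma_1=\{b,c\}$, $\Sigma_2=\{d\}$ and $\Sigma_3=\{a\}$. The subbases are $\Gamma_1=\{(a|\top),(b|a),(c|a)\}$ and $\Gamma_2=\{(a|\top),(d|a)\}$. The splitting is generalized safe, because we can extend a valuation by making the missing atoms true. It is not safe, because $\overline a$ falsifies the shared conditional $(a|\top)$. All conditionals have level $0$.

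Exchanging the indices $1$ and $2$ gives another splitting of the same kind, so it suffices to state everything for $\Delta_1$. The following postulates range over all generalized safe splittings, all $A,B\in\mathcal L(\Sigma_1)$, all $D\in\mathcal L(\Sigma_2)$, and all complete conjunctions $E$ over $\Sigma_3$.

- **(CRel$^g$)** $AE\mathrel{|\!\sim}_\Delta B$ iff $AE\mathrel{|\!\sim}_{\Delta_1}B$.
- **(CInd$^g$)** Unless $DE\mathrel{|\!\sim}_\Delta\bot$, we have $AE\mathrel{|\!\sim}_\Delta B$ iff $ADE\mathrel{|\!\sim}_\Delta B$.
- **(CSynSplit$^g$)** Both (CRel$^g$) and (CInd$^g$) hold.

Restricting them to safe splittings gives (CRel), (CInd) and (CSynSplit). Our goal is the following theorem. The operators are defined in Sects. 4 and 5.

**Theorem 3** (Spiegel et al., 2026). *On strongly consistent belief bases over finite signatures:*

1. *(CSynSplit$^g$) is satisfied by lexicographic inference, System W, inference with a single c-representation chosen by a selection strategy satisfying (IP-CSP$^g$), c-core closure, and c-inference.*
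2. *System Z satisfies (CRel$^g$) but not (CInd$^g$).*
3. *(CSynSplit$^g$) implies (CSynSplit), and the converse fails.*

The proof rests on one calculation, for which safety is not needed.

**Lemma 4.** *Consider any conditional syntax splitting of $\Delta$ and any impact vector $\eta$ for $\Delta$. Let $A,B,D,E$ be as above, with $D$ satisfiable. Then*

$$ADE\mathrel{|\!\sim}_\eta B\iff AE\mathrel{|\!\sim}_{\eta|_{\Delta_1}}B.$$

*Proof.* Let $\mu$ and $\nu$ be the restrictions of $\eta$ to $\Delta_1$ and to $\Delta\setminus\Delta_1$, so that $\kappa_\eta=\kappa_\mu+\kappa_\nu$. The conjunction $E$ fixes all atoms of $\Sigma_3$. On its models, $\kappa_\mu$ therefore depends only on $\Sigma_1$, and $\kappa_\nu$ only on $\Sigma_2$. For $F\in\mathcal L(\Sigma_1)$, the two summands can thus be minimized separately:

$$\kappa_\eta(FDE)=\kappa_\mu(FE)+\kappa_\nu(DE).$$

The last term is finite and does not depend on $F$, so it cancels when we compare $F=AB$ with $F=A\overline B$. Finally, $ADE\equiv\bot$ iff $AE\equiv\bot$. ∎

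**Definition 5** (representing set). A set $H$ of impact vectors for $\Delta$ *represents* $\mathrel{|\!\sim}_\Delta$ if, for all formulas $A$ and $B$, we have $A\mathrel{|\!\sim}_\Delta B$ iff $A\mathrel{|\!\sim}_\eta B$ for every $\eta\in H$.

**Proposition 6.** *An inductive inference operator satisfies (CSynSplit$^g$) if, for every generalized safe splitting, there is a set $H$ such that $H$ represents $\mathrel{|\!\sim}_\Delta$ and $H|_{\Delta_1}$ represents $\mathrel{|\!\sim}_{\Delta_1}$. It satisfies (CSynSplit) if this holds for every safe splitting.*

*Proof.* Applying Lemma 4 to every $\eta\in H$ shows that, for satisfiable $D$,

$$ADE\mathrel{|\!\sim}_\Delta B\iff AE\mathrel{|\!\sim}_{\Delta_1}B.$$

The case $D=\top$ is relevance. The right side does not involve $D$, which gives independence for satisfiable $D$. For unsatisfiable $D$ we have $DE\mathrel{|\!\sim}_\Delta\bot$, so independence demands nothing. ∎

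Note that independence needs only the first half of the hypothesis, by Lemma 4 applied with $D$ and with $\top$. Hence, for an operator with representing sets, the equivalence in (CInd$^g$) holds for all conditional syntax splittings, safe or not.

To verify the second half, we use generalized safety in the following form. For each $\omega\in\Omega$ there is a world $\omega^*$ with

$$\omega^*=\omega\text{ on }\Sigma_1\cup\Sigma_3\qquad\text{and}\qquad\xi_\Delta(\omega^*)=\xi_{\Delta_1}(\omega).\tag{3}$$

Indeed, we keep the values of $\omega$ on $\Sigma_1\cup\Sigma_3$ and extend them so that nothing outside $\Delta_1$ is falsified. The next lemma records two consequences, versions of which appear in Spiegel et al. (2026).

**Lemma 7.** *For every generalized safe splitting, the following hold.*

(a) *If $g:2^\Delta\to\mathbb N_0$ is monotone under inclusion and $F\in\mathcal L(\Sigma_1\cup\Sigma_3)$, then*
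$$\min_{\omega\models F}g(\xi_\Delta(\omega))=\min_{\omega\models F}g(\xi_{\Delta_1}(\omega)).$$

(b) *$\ell_\Delta(\delta)=\ell_{\Delta_1}(\delta)$ for all $\delta\in\Delta_1$.*

*Proof.* (a) Monotonicity gives "$\ge$", and replacing $\omega$ by $\omega^*$ gives "$\le$".

(b) We show by induction on $j$ that the members of $\Delta_1$ of level $<j$ are the same in both bases. For $j=0$ there are none. Assume the claim for $j$, and let $\delta\in\Delta_1$. A world witnessing $\ell_\Delta(\delta)\le j$ in (2) then also witnesses $\ell_{\Delta_1}(\delta)\le j$. Conversely, if $\omega$ witnesses $\ell_{\Delta_1}(\delta)\le j$, then $\omega^*$ witnesses $\ell_\Delta(\delta)\le j$. ∎

In Sects. 4 and 5, $\Delta_1$ always comes from a generalized safe splitting of $\Delta$.

## 4 Evaluating Operators Based on the Tolerance Partition

### 4.1 System Z

System Z (Pearl, 1990) is inference with $\kappa^z_\Delta(\omega)=\max\{\ell_\Delta(\delta)+1:\delta\in\xi_\Delta(\omega)\}$, where $\max\emptyset=0$.

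**Proposition 8.** *System Z satisfies (CRel$^g$) but not (CInd$^g$).*

*Proof.* The maximum is monotone in the set of falsified conditionals. By both parts of Lemma 7, $\kappa^z_\Delta$ and $\kappa^z_{\Delta_1}$ agree on $\mathcal L(\Sigma_1\cup\Sigma_3)$, which gives (CRel$^g$).

Now split $\Delta=\{(a|\top),(b|\top)\}$ with $\Sigma_1=\{a\}$, $\Sigma_2=\{b\}$ and $\Sigma_3=\emptyset$. This splitting is safe. The world $ab$ has rank $0$, and the other three have rank $1$. So $a$ follows from $\top$, while neither $a$ nor $\bot$ follows from $\overline b$. ∎

### 4.2 Lexicographic Inference

Write $\omega<^{lex}_\Delta\omega'$ if the numbers $|\xi^j_\Delta(\omega)|$ and $|\xi^j_\Delta(\omega')|$ differ for some $j$, and the first is smaller at the largest such $j$. Lexicographic inference (Lehmann, 1995) derives $B$ from $A$ if every $\omega'\models A\overline B$ has some $\omega\models AB$ with $\omega<^{lex}_\Delta\omega'$.

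**Proposition 9.** *Lexicographic inference satisfies (CSynSplit$^g$).*

*Proof.* Take an integer $N>|\Delta|$ and put $\eta(\delta)=N^{\ell_\Delta(\delta)}$. The base-$N$ digits of $\kappa_\eta(\omega)$ are the numbers $|\xi^j_\Delta(\omega)|$. Hence $\kappa_\eta(\omega)<\kappa_\eta(\omega')$ iff $\omega<^{lex}_\Delta\omega'$, and by (1), $\{\eta\}$ represents lexicographic inference from $\Delta$. By Lemma 7(b), $\eta|_{\Delta_1}$ is the same construction for $\Delta_1$, with the same $N$. Proposition 6 applies. ∎

### 4.3 System W

Write $\omega<^w_\Delta\omega'$ if the sets $\xi^j_\Delta(\omega)$ and $\xi^j_\Delta(\omega')$ differ for some $j$, and $\xi^j_\Delta(\omega)\subsetneq\xi^j_\Delta(\omega')$ at the largest such $j$. System W (Komo and Beierle, 2020, 2022) derives $B$ from $A$ if every $\omega'\models A\overline B$ has some $\omega\models AB$ with $\omega<^w_\Delta\omega'$.

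To represent System W, we let each conditional choose between a small and a large impact. For an integer $N>|\Delta|$, let

$$H_N(\Delta)=\bigl\{\eta:\ \eta(\delta)\in\{N^{2\ell_\Delta(\delta)},\,N^{2\ell_\Delta(\delta)+1}\}\text{ for all }\delta\in\Delta\bigr\}.$$

**Lemma 10.** *$H_N(\Delta)$ represents System W inference from $\Delta$.*

*Proof.* Write $\xi$ for $\xi_\Delta$. All impacts are powers of $N$, and there are fewer than $N$ conditionals. Therefore:

$(*)$ If one member of $\xi(\omega')\setminus\xi(\omega)$ has a larger impact than every member of $\xi(\omega)\setminus\xi(\omega')$, then $\kappa_\eta(\omega)<\kappa_\eta(\omega')$.

Suppose $\omega<^w_\Delta\omega'$, with highest differing level $j$. Then $\xi(\omega')\setminus\xi(\omega)$ has a member of level $j$, while all members of $\xi(\omega)\setminus\xi(\omega')$ have lower level. By $(*)$, $\kappa_\eta(\omega)<\kappa_\eta(\omega')$ for every $\eta\in H_N(\Delta)$. So, by (1), a System W inference holds for every such $\eta$.

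Conversely, suppose $A\mathrel{|\!\sim}_\eta B$ for every $\eta\in H_N(\Delta)$, and let $\omega'\models A\overline B$. Choose $\eta$ small on $\xi(\omega')$ and large elsewhere. By (1), some $\omega\models AB$ has $\kappa_\eta(\omega)<\kappa_\eta(\omega')$. Let $j$ be the highest level at which $\xi(\omega)$ and $\xi(\omega')$ differ. All members of $\xi(\omega')\setminus\xi(\omega)$ have impact at most $N^{2j}$. A member of $\xi^j(\omega)\setminus\xi^j(\omega')$ would have impact $N^{2j+1}$, and $(*)$ with the worlds exchanged would give $\kappa_\eta(\omega')<\kappa_\eta(\omega)$. Hence there is no such member, and $\omega<^w_\Delta\omega'$. ∎

**Example 11** ($\Gamma$ cont.). The set $H_5(\Gamma)$ consists of the sixteen vectors with entries $1$ or $5$. The worlds $ab\overline cd$ and $a\overline bcd$ falsify only $(c|a)$ and only $(b|a)$, respectively. They are incomparable under $<^w_\Gamma$, and each has the lower rank for some vector in $H_5(\Gamma)$.

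**Proposition 12.** *System W satisfies (CSynSplit$^g$).*

*Proof.* The impacts in $H_N(\Delta)$ are chosen independently of each other, so Lemma 7(b) gives $H_N(\Delta)|_{\Delta_1}=H_N(\Delta_1)$. Apply Lemma 10 to both bases, and then Proposition 6. ∎

## 5 Evaluating Operators Based on c-Representations

Let $\mathit{Sol}(\Delta)$ be the set of impact vectors $\eta$ for which $\kappa_\eta$ accepts every member of $\Delta$. These functions $\kappa_\eta$ are the *c-representations* of $\Delta$ (Kern-Isberner, 2001).

### 5.1 Inference with Single c-Representations

A *selection strategy* $\sigma$ picks a vector $\sigma(\Delta)\in\mathit{Sol}(\Delta)$ for each $\Delta$, and thereby defines the operator $\Delta\mapsto{\mathrel{|\!\sim}_{\sigma(\Delta)}}$ (Beierle and Kern-Isberner, 2021). It satisfies **(IP-CSP$^g$)** if $\sigma(\Delta)|_{\Delta_1}=\sigma(\Delta_1)$ for every generalized safe splitting.

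**Proposition 13.** *If $\sigma$ satisfies (IP-CSP$^g$), then its operator satisfies (CSynSplit$^g$).*

*Proof.* Take $H=\{\sigma(\Delta)\}$ in Proposition 6. ∎

### 5.2 c-Core Closure

c-Core closure (Wilhelm, Kern-Isberner and Beierle, 2024) is given by a particular selection strategy. Its definition starts from a pair of families for each $\delta\in\Delta$:

$$\mathcal V_\delta=\{\xi_\Delta(\omega)\setminus\{\delta\}:\omega\text{ verifies }\delta\},\qquad\mathcal F_\delta=\{\xi_\Delta(\omega)\setminus\{\delta\}:\omega\text{ falsifies }\delta\}.$$

These pairs are reduced by the following rules until no rule changes them.

- **R1, R2.** Delete from $\mathcal V_\delta$, respectively $\mathcal F_\delta$, a member that properly contains another member.
- **R3.** If a conditional lies in all members of $\mathcal V_\delta$ and $\mathcal F_\delta$, remove it from them.
- **R4.** If $\mathcal V_\delta=\mathcal F_\delta$, replace both by $\{\emptyset\}$.
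- **R5.** If $\mathcal V_\delta=\{S_1\mathbin{\dot\cup}T,\dots,S_p\mathbin{\dot\cup}T\}$ and $\mathcal F_\delta=\{S_1\mathbin{\dot\cup}T',\dots,S_p\mathbin{\dot\cup}T'\}$, replace them by $\{T\}$ and $\{T'\}$.
- **R6.** If $\delta\ne\gamma$, $\mathcal F_\delta=\mathcal F_\gamma=\{\emptyset\}$, $\mathcal V_\delta=\mathcal U\mathbin{\dot\cup}\{\{\gamma\}\}$ and $\mathcal V_\gamma=\mathcal U\mathbin{\dot\cup}\{\{\delta\}\}$, replace $\mathcal V_\delta$ and $\mathcal V_\gamma$ by $\mathcal U$.

With $\hat{\mathcal V}_\delta$ denoting the final families, $CR^+(\Delta)$ is the system of constraints

$$\eta(\delta)>\min_{S\in\hat{\mathcal V}_\delta}\ \sum_{\gamma\in S}\eta(\gamma)\qquad(\delta\in\Delta).$$

Wilhelm, Kern-Isberner and Beierle (2024) show that the reduction terminates and that $CR^+(\Delta)$ has a componentwise least solution $\eta^{mc}_\Delta$ over $\mathbb N_0$. This vector lies in $\mathit{Sol}(\Delta)$ and does not depend on the order of the reduction steps. *c-Core closure* is inference with $\eta^{mc}_\Delta$. These facts say that the operator is well defined, and we use nothing else about it.

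**Proposition 14.** *The strategy $\Delta\mapsto\eta^{mc}_\Delta$ satisfies (IP-CSP$^g$). Hence c-core closure satisfies (CSynSplit$^g$).*

*Proof.* We choose a convenient order of reduction for $\Delta$. Let $\delta\in\Delta_1$. By (3), whenever $\omega$ contributes $\xi_\Delta(\omega)\setminus\{\delta\}$ to $\mathcal V_\delta$ or $\mathcal F_\delta$, the world $\omega^*$ contributes the subset $\xi_{\Delta_1}(\omega)\setminus\{\delta\}$ to the same family. So R1 and R2 turn the pairs indexed by $\Delta_1$ into the initial pairs of the base $\Delta_1$. Reduce these pairs completely among themselves, and then finish the reduction for $\Delta$.

The last phase does not change them. Only R6 involves two pairs, and applying it to $\delta\in\Delta_1$ and $\gamma\notin\Delta_1$ requires $\{\gamma\}\in\mathcal V_\delta$, whereas $\mathcal V_\delta$ now mentions only members of $\Delta_1$. Thus $CR^+(\Delta)$ consists of $CR^+(\Delta_1)$ and one constraint for each conditional outside $\Delta_1$.

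It follows that $\eta^{mc}_\Delta|_{\Delta_1}$ solves $CR^+(\Delta_1)$, so it is at least $\eta^{mc}_{\Delta_1}$. Lower $\eta^{mc}_\Delta$ on $\Delta_1$ to $\eta^{mc}_{\Delta_1}$. The result satisfies $CR^+(\Delta_1)$. It also satisfies the other constraints, whose left sides are unchanged and whose right sides have not increased. By minimality, nothing was lowered. This proves (IP-CSP$^g$), and Proposition 13 applies. ∎

### 5.3 c-Inference

c-Inference (Beierle et al., 2018) is, by definition, the operator represented by $\mathit{Sol}(\Delta)$.

**Proposition 15.** *We have $\mathit{Sol}(\Delta)|_{\Delta_1}=\mathit{Sol}(\Delta_1)$. Hence c-inference satisfies (CSynSplit$^g$).*

*Proof.* Let $\eta$ be any impact vector for $\Delta$. By Lemma 7(a) with $g(S)=\sum_{\delta\in S}\eta(\delta)$, the functions $\kappa_\eta$ and $\kappa_{\eta|_{\Delta_1}}$ accept the same members of $\Delta_1$. This gives "$\subseteq$".

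For "$\supseteq$", let $\mu\in\mathit{Sol}(\Delta_1)$, and take an integer $N$ larger than $|\Delta|$ and all values of $\mu$. Extend $\mu$ to $\eta$ by setting $\eta(\delta)=N^{\ell_\Delta(\delta)+1}$ outside $\Delta_1$. By the first paragraph, $\kappa_\eta$ accepts $\Delta_1$. Let $(B|A)\in\Delta\setminus\Delta_1$ have level $j$. By (2), some model of $AB$ falsifies only conditionals of level $<j$, and each of these has impact at most $N^j$. Therefore

$$\kappa_\eta(AB)\le|\Delta|\,N^j<N^{j+1}\le\kappa_\eta(A\overline B).$$

So $\eta\in\mathit{Sol}(\Delta)$. Now apply Proposition 6 with $H=\mathit{Sol}(\Delta)$. ∎

This completes parts 1 and 2 of Theorem 3.

## 6 (CSynSplit$^g$) Is Stronger than (CSynSplit)

For part 3, we modify lexicographic inference by counting one conditional twice whenever the base contains the set $\Gamma$ of Example 2. A safe splitting cannot separate the members of $\Gamma$, but a generalized safe splitting can.

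**Proposition 16.** *(CSynSplit$^g$) implies (CSynSplit). Over any signature with at least four atoms, the converse fails.*

*Proof.* The implication holds because safe splittings are generalized safe.

For the converse, let $m_\Delta(\delta)=2$ if $\delta=(b|a)$ and $\Gamma\subseteq\Delta$, and let $m_\Delta(\delta)=1$ otherwise. Define $\mathrel{|\!\sim}_\Delta$ by the impact vector

$$\eta_\Delta(\delta)=m_\Delta(\delta)\,N^{\ell_\Delta(\delta)},\qquad N>|\Delta|+1.$$

The base-$N$ digits of the rank of $\omega$ are the sums of $m_\Delta$ over the sets $\xi^j_\Delta(\omega)$, so the relation does not depend on $N$. By (2), a conditional of level $j$ has a verifying world of rank below $N^j$, while its falsifying worlds have rank at least $N^j$. For $\Delta=\emptyset$, the relation is classical entailment. We have thus defined an inductive inference operator.

Consider a safe splitting. We claim that $m_\Delta|_{\Delta_1}=m_{\Delta_1}$. This is clear unless $\Gamma\subseteq\Delta$ and $(b|a)\in\Delta_1$, in which case $a\in\Sigma_1\cup\Sigma_3$. If $a\in\Sigma_3$, then $(a|\top)\in\Delta_2$, and a valuation making $a$ false contradicts safety. So $a\in\Sigma_1$. Every member of $\Gamma$ mentions $a$, so none lies in $\Delta_2$. Hence $\Gamma\subseteq\Delta_1$, proving the claim. With Lemma 7(b) and the same $N$ for both bases, we obtain $\eta_\Delta|_{\Delta_1}=\eta_{\Delta_1}$. Proposition 6 yields (CSynSplit).

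Now take the splitting of Example 2, placing any further atoms in $\Sigma_2$, and let $A=b\overline c\vee\overline bc$ and $E=a$. The formulas $AEb$ and $AE\overline b$ have ranks $1$ and $2$ under $\eta_\Gamma$, and both have rank $1$ under $\eta_{\Gamma_1}$. So $b$ follows from $AE$ in $\Gamma$ but not in $\Gamma_1$, violating (CRel$^g$). ∎

Spiegel et al. (2026) use a different operator at this point. It applies System W if the base has a safe splitting in which neither subbase contains the other, and System Z otherwise. That operator does not satisfy (CRel), because a base and its subbase may fall under different cases. To see this, add a conditional $(y|x)$ over new atoms to their base $\Delta^k$. The enlarged base is handled by System W and derives $w$ from $pbf$, whereas its subbase $\Delta^k$ is handled by System Z and does not. Proposition 16 shows that their conclusion is nevertheless correct.

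## 7 Conclusions and Future Work

We have derived generalized conditional syntax splitting for five kinds of inference from one criterion. For inference represented by impact vectors, independence follows from additivity alone. Generalized safety is needed only to show that restricting the vectors yields the inference relation of the subbase. The description of System W in Lemma 10 is what allows an operator based on a partial order to be handled together with the others.

Our proofs assume strong consistency. It would be interesting to extend the criterion to weakly consistent belief bases, where infinite ranks can prevent the cancellation in Lemma 4.
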